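# A General Formula for the Redundancy of Prequential Maximum Likelihood Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let data be i.i.d. according to a distribution that need not lie in the model, and let $d(n)$ be the gap between expected regret and redundancy. We prove that the prequential maximum likelihood code has redundancy $\sum_{t\le n}d(t)/t-2d(n)$, up to a remainder that we bound. The model may be singular, nonsmooth or infinite-dimensional. For analytic models it follows that the expected regret is either $c\ln n+O(1)$ or of order $n^\alpha$ with $\alpha\le\frac12$ rational. Even when the model is correct, the redundancy can be of order $\ln n\ln\ln n$ with two parameters and $\ln^2n$ with three. An almost sure version of the formula shows that predictive MDL is strongly consistent for singular models.

## 1 Introduction

The simplest way to turn a statistical model into a code is to encode each outcome with the distribution that fits the earlier outcomes best. This is the *prequential maximum likelihood (ML) code* of Dawid (1984) and Rissanen (1984). It needs only a fitting procedure, so it remains available when the Bayesian and normalized maximum likelihood (NML) codes are too hard to compute. Its use in minimum description length (MDL) model selection rests on the expectation that, like those codes, it charges $\frac k2\ln n$ nats for $k$ parameters.

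Grünwald and de Rooij (2005) showed that this can fail when the model is wrong. For one-parameter exponential families they found the redundancy $c\ln n+O(1)$, where $2c$ is the ratio of the true variance to the model variance. In a separate theorem, for finite sample spaces, they showed that the gap $d(n)$ between expected regret and redundancy converges to the same constant $c$.

We show that this agreement is a special case of a general law: the function $d$ determines the redundancy. The law requires no identifiability, no Fisher information and no finite dimension. It therefore applies to the complicated models for which the prequential code is most useful.

**Relevance.** The formula has three main consequences.

1. **Data compression.** Misspecification can change the order of the redundancy, as well as its constant. Prequential codes can also be of suboptimal order when the model is correct.
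2. **Model selection.** Predictive MDL is strongly consistent for nested analytic models, singular ones included, as soon as each enlargement adds a tangent direction. It can also succeed where BIC fails.
3. **Theory.** The usual symmetry between training loss and test loss is the case $\alpha=0$ of a rule with factor $1-2\alpha$. The formula also gives a lower bound on the ratio of regret to redundancy in nonparametric models, valid for all codes.

**Contents.** Sections 2 and 3 present the main result, first informally and then formally. Section 4 treats analytic models. Section 5 gives an almost sure version, three examples and the limits of the formula. Section 6 draws the consequences. The main theorem is proved in Section 7, using lemmas from Section 8. Section 9 contains the remaining proofs.

## 2 Main Result, Informally

Let $Z_1,Z_2,\dots$ be i.i.d. $\sim P$. Let $\mathcal M=\{M_\theta:\theta\in\Theta\}$ be a model, and let $M_{\theta^*}$ be an element with the smallest expected log loss. The *relative redundancy* of a code $U$ with length function $L_U$ is
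$$\mathcal R_U(n)=E\big[L_U(Z^n)+\ln M_{\theta^*}(Z^n)\big].$$
Its *expected regret* compares $L_U$ with the element that is best in hindsight. It equals $\mathcal R_U(n)+d(n)$, where
$$d(n)=E\sup_\theta\ln\frac{M_\theta(Z^n)}{M_{\theta^*}(Z^n)}.$$
The quantity $d(n)$ measures how much the model overfits, and does not depend on the code. Put $\Lambda(n)=\sum_{t=1}^n d(t)/t$. Our main result is that the prequential ML code satisfies
$$\mathcal R_U(n)\approx\Lambda(n)-2d(n).\tag{1}$$

If $d(n)\to c$, this gives $c\ln n$. More generally, for bounded $d$, the $\frac k2\ln n$ formula holds exactly when the logarithmic average of $d$ tends to $k/2$, the value in Wilks' theorem. If $d(n)\sim cn^\alpha$ with $\alpha>0$, then (1) gives $(1/\alpha-2)cn^\alpha$.

**Example 1.** Let $M_\theta$ be the normal distribution on $\mathbb R^2$ with identity covariance and mean $(\theta,\theta^2/2)$, $|\theta|\le1$. Let $P$ be normal with the same covariance and mean $(0,1)$. Then $\theta^*=0$, and the excess log loss of $M_\theta$ is $\theta^4/8$. To first order the log likelihood ratio is $\sqrt n\,\theta N-n\theta^4/8$, with $N$ standard normal. Maximizing gives
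$$d(n)\sim cn^{1/3},\qquad c=\tfrac34\,2^{1/3}E|N|^{4/3}.$$
The maximizer has expected excess loss $\frac c3n^{-2/3}$. Summing over $n$ gives $\mathcal R_U(n)\sim cn^{1/3}$, as (1) predicts.

**Related Work.** For regular models, the constant $c$ is half the trace in the criterion of Takeuchi (1976). Predictive least squares was analyzed by Hemerly and Davis (1989) and Wei (1992). Grünwald and Kotłowski (2010) showed that other plug-in estimators cannot remove the effect found by Grünwald and de Rooij, while a small step outside the model can. Optimal prediction under misspecification has since been studied by Feder and Polyanskiy (2021), Mourtada and Gaïffas (2022), and Vituri and Feder (2026). Their predictors are allowed to leave the model.

The closest work on irregular models is Watanabe's. For correct analytic models, Watanabe (2009) showed that the training and test losses of ML deviate from the optimum by equal and opposite amounts of order $1/n$. For such models this already gives the leading term in Theorem 2(a), and we borrow his use of resolution of singularities. For Bayesian learning under misspecification, Watanabe (2010) gave an example with the exponent of Example 1, and Nagayasu and Watanabe (2022) treated non-unique optima. Hagiwara (2002) and Fukumizu (2003) showed that redundant units in a neural network can make $d(n)$ unbounded.

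The symmetry between training and test loss also underlies the slope heuristics of Birgé and Massart (2007) and Arlot and Massart (2009). Arlot (2019) surveys the settings in which it has been established. To our knowledge, neither (1) nor the full classification in Theorem 2 has been obtained before.

## 3 Main Result, Formally

**Notational Conventions.** Code lengths are in nats. Expectations are under $P$, and $\|\cdot\|$ is the norm of $L^2(P)$. We write
$$f_\theta=\ln(M_\theta/M_{\theta^*}),\qquad K(\theta)=-Ef_\theta(Z)\ge0,\qquad\mathcal F=\{f_\theta:\theta\in\Theta\}.$$
We assume that $\theta^*$ exists; it need not be unique. For measurability, we assume that every $f_\theta$ is the pointwise limit of a sequence from a fixed countable subset of $\mathcal F$ containing $0$. Covering numbers are denoted by $N(x,\mathcal F,L^2(Q))$. The constant $C$ may change from line to line, and $0^0=1$.

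**Definition 1 (Prequential ML code).** Let $\hat\theta_0\in\Theta$ be arbitrary. For $n\ge1$, let $\hat\theta_n$ be any measurable estimator that maximizes $\ln M_\theta(Z^n)$ to within $1/n$. The prequential ML code has lengths
$$L_U(Z^n)=\sum_{t=0}^{n-1}-\ln M_{\hat\theta_t}(Z_{t+1}).$$

Write $r(n)=EK(\hat\theta_n)$ for the risk of the estimator. Since $Z_{t+1}$ is independent of $\hat\theta_t$, we have $\mathcal R_U(n)=\sum_{t<n}r(t)$.

**Theorem 1 (Main result).** *Suppose that $\mathcal M$ and $P$ satisfy Condition 1 below. Put*
$$\nu=\kappa\Big(1-\frac p2\Big),\qquad\alpha=\frac{1-\nu}{2-\nu}\in\Big[0,\frac12\Big].$$
*Then $d(n)\le n^{\alpha+o(1)}$, and for some $\varepsilon>0$,*
$$\mathcal R_U(n)=\sum_{t=1}^n\frac{d(t)}t-2d(n)+O\big(1+n^{\alpha-\varepsilon}\big).\tag{2}$$
*Both $\varepsilon$ and the implied constant depend only on the constants in Condition 1 and the moments of $W$. If $d$ is regularly varying with index $\alpha$, then also*
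$$\frac{n\,r(n)}{d(n)}\to1-2\alpha.\tag{3}$$

**Condition 1.** There are $p\in[0,2)$, $\kappa\in[0,1]$ and a function $W\ge1$ with finite moments of all orders, such that $|f_\theta|\le W$ for all $\theta$ and the following hold.

- **(a)** For every $q>p$ there is a $C_q$ with $\ln N(x\|W\|_{L^2(Q)},\mathcal F,L^2(Q))\le C_qx^{-q}$ for all $0<x\le1$ and all finitely supported $Q$.
- **(b)** $\|f_\theta\|^2\le CK(\theta)^\kappa$ for all $\theta$.
- **(c)** Either $\kappa<1$, or there is a $\gamma>0$ with $|f_\theta|\le K(\theta)^\gamma W$ for all $\theta$.

Parts (a) and (b) are the usual entropy and Bernstein conditions of learning theory. Part (a) holds with $p=0$ for VC classes and for models that are Lipschitz in a bounded Euclidean parameter. It holds with $p=m/s$ for $s$-Hölder balls on $[0,1]^m$ when $s>m/2$. Part (b) always holds with $\kappa=0$. It holds with $\kappa=1$ if $W$ is bounded and $P\in\mathcal M$.

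The rate $n^\alpha$ is the familiar upper bound on $d(n)$ under these conditions. When $\alpha>0$, formula (2) is informative if that bound is attained up to a small power of $n$. Figure 1 lists cases that are worked out below.

| Model | $\alpha$ | $d(n)$ | $\mathcal R_U(n)$ |
|---|---|---|---|
| Analytic, first case | $0$ | $c$ | $c\ln n$ |
| Analytic, second case | rational | $cn^\alpha$ | $(1/\alpha-2)cn^\alpha$ |
| One hinge, model correct | $0$ | $\ln\ln n$ | $\ln n\ln\ln n$ |
| One tent, model correct | $0$ | $\frac13\ln n$ | $\frac16\ln^2n$ |
| Lipschitz functions, model correct | $\frac13$ | $cn^{1/3}$ | $cn^{1/3}$ |

*Figure 1: Leading terms. In the last three rows the true regression function is zero.*

**Brief Proof Sketch.** The log likelihood ratio is approximately $\sqrt n\,G_\theta-nK(\theta)$, for a Gaussian process $G$ that does not depend on $n$. Put
$$\varphi(s)=E\sup_\theta\big(G_\theta-sK(\theta)\big).$$
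Then $d(n)\approx\sqrt n\,\varphi(\sqrt n)$. Differentiating the supremum in $s$ returns minus the value of $K$ at the maximizer, so $r(n)\approx-\varphi'(\sqrt n)$. Eliminating $\varphi$ gives $r(n)\approx d(n)/n-2d'(n)$, and summing gives (1).

The differentiation is the envelope theorem. For Gaussian observations, such links between widths and least squares risk are known (compare Chatterjee, 2014). To carry the argument over to general samples, we need a Gaussian approximation that is accurate enough to differentiate and that does not rely on a limit law for $\hat\theta_n$. We approximate the value of the supremum for a whole range of $s$, with a power saving. Convexity in $s$ then controls the risk of every maximizer.

## 4 Analytic Models

Call $\mathcal M$ *analytic* if:

- $\Theta\subset\mathbb R^k$ is compact and semianalytic;
- the $M_\theta$ have a common support, on which $P$ is concentrated;
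- for each $z$ in this support, $\theta\mapsto f_\theta(z)$ extends holomorphically to a fixed complex neighborhood of $\Theta$, where it is bounded by $W(z)$, and $W$ has all moments.

This covers compact curved exponential families, latent class models with probabilities bounded away from zero, and tanh regression networks with bounded inputs and weights. No identifiability is assumed.

**Theorem 2.** *Let $\mathcal M$ be analytic. There are a rational $\alpha\in[0,\frac12]$ and constants $c\ge0$, $\varepsilon>0$ such that $d(n)=cn^\alpha+O(n^{\alpha-\varepsilon})$. Moreover:*

*(a) If $\alpha=0$, then $\mathcal R_U(n)=c\ln n+O(1)$.*

*(b) If $\alpha>0$, then $c>0$ and $\mathcal R_U(n)=(1/\alpha-2)cn^\alpha+O(n^{\alpha-\varepsilon})$. The expected regret is asymptotic to $(1/\alpha-1)cn^\alpha$.*

*Every rational $\alpha\in[0,\frac12]$ occurs for some one-parameter model.*

The proof gives a formula for $c$. Suppose that $\theta^*$ is unique and interior, that $K$ has a nonsingular Hessian $J$ there, and that the score has covariance $V$. The formula then reduces to $c=\frac12\operatorname{tr}(J^{-1}V)$. For a one-parameter exponential family, this is the constant of Grünwald and de Rooij.

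## 5 Variations

### 5.1 The Realized Code Length

When $\alpha=0$, the formula also describes the code length on almost every sequence.

**Theorem 3.** *Suppose that Condition 1 holds with $p=0$ and $\kappa=1$. If $\Lambda$ is bounded, or if $d(n)=o(\Lambda(n))$, then almost surely*
$$L_U(Z^n)+\ln M_{\theta^*}(Z^n)=(1+o(1))\Lambda(n)+O(1).$$

### 5.2 Three Regression Models

Let $Z=(X,Y)$, with $X$ uniform on $[0,1]$. Under the model, $Y$ given $X$ is $N(m(X),1)$. Under $P$, $Y$ is $N(0,v)$ and independent of $X$, where $v>0$. The best element is $m=0$, and the model is correct when $v=1$.

**Proposition 4.**

*(i) For hinges $m(x)=a(u-x)_+$, with $|a|\le1$ and $u\in[0,1]$,*
$$d(n)\sim v\ln\ln n,\qquad\mathcal R_U(n)\sim v\ln n\ln\ln n.$$

*(ii) For tents $m(x)=a(h-|x-u|)_+$, with $|a|\le1$ and $[u-h,u+h]\subset[0,1]$,*
$$d(n)\sim\tfrac v3\ln n,\qquad\mathcal R_U(n)\sim\tfrac v6\ln^2n.$$

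*(iii) For all 1-Lipschitz $m$ with $|m|\le1$, there is a $c>0$ with $\mathcal R_U(n)\sim d(n)\sim cv^{2/3}n^{1/3}$.*

In (i) and (ii), a two-part code has redundancy $O(\ln n)$ uniformly over the model. So the prequential ML code can miss the optimal order without any misspecification. A single ReLU unit is enough.

### 5.3 Where the Formula Fails

*The threshold $p=2$ cannot be raised.* Suppose that (1) holds with error $o(\Lambda(n))$. Since $\mathcal R_U\ge0$, we get $d(n)\le(\frac12+o(1))\Lambda(n)$. This forces $\Lambda(n)$, and hence $d(n)$, to be at most $n^{1/2+o(1)}$. Now take an $s$-Hölder ball with $s<\frac12$ in Section 5.2, so that $p=1/s>2$. Fitting the signs of $n$ disjoint bumps of width $1/n$ and height of order $n^{-s}$ gives $d(n)\ge n^{1-s}/C$ for large $n$, which is too large.

*Condition 1(c) cannot be dropped.* Let $X$ be uniform on $[0,1]$ and $Y=\mathbf 1\{X>\frac12\}$. Let $M_u$ give probability $\frac34$ to the label $\mathbf 1\{X>u\}$. Then (a) and (b) hold with $p=0$ and $\kappa=1$, and $d\equiv0$. The largest $X_i$ with label $0$ (or $0$ if there is none) is an ML estimator. Its redundancy is asymptotic to $\ln3\cdot\ln n$.

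## 6 Consequences

**Practical Significance for Model Selection.** Predictive MDL selects the model with the shortest prequential ML code length. If $P\in\mathcal M$, let $\mathcal T(\mathcal M)$ be its set of *tangent directions* at $P$: the $L^2(P)$ limits of $f_\theta/\|f_\theta\|$ as $0<\|f_\theta\|\to0$.

**Corollary 5.** *Let $\mathcal M_1\subset\dots\subset\mathcal M_J$ be analytic models with bounded $W$, and let $\mathcal M_j$ be the first that contains $P$. Suppose that $\mathcal T(\mathcal M_l)\ne\mathcal T(\mathcal M_j)$ for all $l>j$. Then, almost surely, predictive MDL selects $\mathcal M_j$ for all large $n$.*

Theorem 3 also shows a strength of predictive MDL: its penalty $\Lambda(n)$ adapts to the actual amount of overfitting. Compare the tent model with the single distribution $m=0$. Predictive MDL eventually rejects the superfluous tent, for every $v$. Yet the best tent gains at least $(\frac v3-o(1))\ln n$ in log likelihood, with probability tending to one (Section 9.3). Any penalty $C\ln n$ therefore selects the tent when $v>3C$. For BIC this happens when $v>\frac92$.

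**Theoretical Significance.** Every code that predicts with elements of $\mathcal M$ has nonnegative relative redundancy. For an analytic model, a two-part code on a grid of mesh $1/n$ has expected regret $O(\ln n)$. In case (b) of Theorem 2, its relative redundancy is thus $-(c+o(1))n^\alpha$. Since no code has expected regret below $-O(\ln n)$ relative to this two-part code unless it exploits structure outside the model, it is the natural benchmark. Every in-model code loses at least $(c+o(1))n^\alpha$ to it, and the ML code loses $(1/\alpha-1+o(1))cn^\alpha$.

By (3), the expected gap between test loss and training loss is
$$r(n)+\frac{d(n)}n\sim2(1-\alpha)\frac{d(n)}n.$$
The factor $2$ in AIC and in the slope heuristics is therefore correct precisely when $\alpha=0$, among the models to which (3) applies. At the cube root rate the correct factor is $\frac43$. The proof of Theorem 1 never uses that the $M_\theta$ integrate to one, so this holds for empirical risk minimization with any loss.

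Finally, the formula constrains other codes.

**Corollary 6.** *Suppose that Condition 1 holds for every $P\in\mathcal M$, with common constants, constant $W$, $\kappa=1$ and $0<p<2$, so that $\alpha=p/(2+p)$. Suppose that for some prior, the smallest average redundancy of any code is at least $(a+o(1))n^\alpha$, with $a>0$. Then the minimax regret $\Gamma_n$ satisfies*
$$\limsup_n\frac{\Gamma_n}{n^\alpha}\ge\frac{2a}{2-p}.$$

## 7 Proof of Theorem 1

**Preliminaries.** Let $G(g)$, $g\in L^2(P)$, be the centered linear Gaussian process with covariance $\operatorname{cov}_P(g,g')$, and put $G_\theta=G(f_\theta)$. The bound in Condition 1(a) also holds for $Q=P$, up to constants, by the law of large numbers applied to finite separated sets. By Dudley's theorem, $G_\theta$ has a bounded separable version. Define
$$\xi_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\big(f_\theta(Z_i)+K(\theta)\big),\qquad\varphi_n(s)=E\sup_\theta\big(\xi_n(\theta)-sK(\theta)\big).$$
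Let $\varphi$ be as in Section 3, and put $D(t)=\sqrt t\,\varphi(\sqrt t)$. The function $\varphi$ is nonnegative, nonincreasing and convex, and $d(n)=\sqrt n\,\varphi_n(\sqrt n)$.

The next lemma is proved in Section 8.

**Lemma 7.** *Under Condition 1, $\varphi(s)\le s^{2\alpha-1+o(1)}$ as $s\to\infty$. Moreover, for some $\varepsilon\in(0,1)$,*
$$\sup_{s\ge\sqrt n/4}\sqrt n\,|\varphi_n(s)-\varphi(s)|=O(n^{\alpha-\varepsilon}).$$

**Proof (of Theorem 1).** Lemma 7 gives
$$d(n)=D(n)+O(n^{\alpha-\varepsilon}),\tag{4}$$
and hence the bound on $d(n)$.

Evaluating the supremum in $\varphi_n(s)$ at $\hat\theta_n$ gives
$$\varphi_n(s)\ge\varphi_n(\sqrt n)-n^{-3/2}-(s-\sqrt n)\,r(n).$$
Take $s=(1\pm h)\sqrt n$ with $0<h\le\frac12$, and apply Lemma 7. With $e=Cn^{\alpha-1-\varepsilon}/h$, we get
$$\frac{\varphi(\sqrt n)-\varphi((1+h)\sqrt n)}{h\sqrt n}-e\;\le\;r(n)\;\le\;\frac{\varphi((1-h)\sqrt n)-\varphi(\sqrt n)}{h\sqrt n}+e.\tag{5}$$

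Let $g(t)=-\varphi'(\sqrt t)$, using the right derivative. By convexity, $g$ is nonincreasing and
$$0\le g(t)\le\frac{2\varphi(\sqrt t/2)}{\sqrt t}\le t^{\alpha-1+o(1)}.$$
Convexity also turns (5) into
$$g\big((1+h)^2n\big)-e\le r(n)\le g\big((1-h)^2n\big)+e.$$

Consider a block $N\le n<N'$ with $N'\le2N$ and $N$ large, and take $h=N^{-\varepsilon/2}$. Since $g$ is monotone,
$$\sum_{N\le n<N'}g\big((1\pm h)^2n\big)=\int_N^{N'}g(t)\,dt+O\big((hN+1)\,g(N/4)\big).$$
So the sum of $r(n)$ over the block differs from $\int_N^{N'}g$ by at most $N^{\alpha-\varepsilon/2+o(1)}$. Add the dyadic blocks, and decrease $\varepsilon$, taking $\varepsilon<\alpha$ if $\alpha>0$. This gives
$$\mathcal R_U(n)=\int_1^ng(t)\,dt+O(1+n^{\alpha-\varepsilon}).$$

Substituting $t=s^2$ and integrating by parts,
$$\int_1^ng(t)\,dt=-\int_1^{\sqrt n}2s\,\varphi'(s)\,ds=\int_1^n\frac{D(t)}t\,dt-2D(n)+2D(1).$$
Since $D(t)/t$ is nonincreasing, the last integral is within $O(1)$ of $\sum_{t\le n}D(t)/t$. Now (4) gives (2).

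If $d$ is regularly varying with index $\alpha$, then $D\sim d$ by (4). Hence the monotone function $\varphi$ is regularly varying with index $2\alpha-1$. Divide (5) by $d(n)/n$, let $n\to\infty$, and then let $h\to0$. This gives (3). ∎

## 8 Building Blocks of the Proof

Throughout this section we replace $\mathcal F$ by its countable subset, which does not change $\varphi_n$ or $\varphi$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

Since $W$ has all moments, there is a sequence $T=T_n\to\infty$ with $T=n^{o(1)}$ for which $E[W^2\mathbf 1\{W>T\}]$ is negligible. Put $\bar f_\theta=f_\theta\mathbf 1\{W\le T\}$, and let $\bar\xi_n(\theta)=n^{-1/2}\sum_i(\bar f_\theta(Z_i)-E\bar f_\theta)$. Then $E\sup_\theta|\xi_n-\bar\xi_n|$ is negligible.

We use the scales $\rho=n^{\alpha-1}$ and $\sigma=\rho^{\kappa/2}$. By the definition of $\alpha$,
$$\sqrt n\,\sigma^{1-p/2}=n^\alpha,\qquad\sigma^{-p}=n^\alpha\rho^{1-\kappa}.\tag{6}$$

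### 8.1 Results about Deviations of Suprema

Let $\mathcal G$ be a countable class with $|g|\le\delta$ and $\|g\|\le\tau\le\delta$ for all $g\in\mathcal G$. Put
$$S=\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\big(g(Z_i)-Eg\big)\Big|,\qquad\mathcal J=\sup_Q\int_0^\tau\sqrt{1+\ln N(x,\mathcal G,L^2(Q))}\,dx.$$
Theorem 2.1 of van der Vaart and Wellner (2011) gives $ES\le C(\sqrt n\,\mathcal J+\delta\mathcal J^2/\tau^2)$.

We apply this to classes of functions $\bar f_\theta$, of their differences, and of their squares. By Condition 1(a), these classes have entropy $O((T^2/x)^q)$ for every $q>p$. So for $n^{-2}\le\tau\le C$,
$$ES\le n^{o(1)}\big(\sqrt n\,\tau^{1-p/2}+\delta\tau^{-p}\big).\tag{7}$$
Talagrand's inequality, in Bousquet's form, gives
$$P\big(S>2ES+C(\tau\sqrt{ny}+\delta y)\big)\le e^{-y}.\tag{8}$$

By Dudley's bound and Gaussian concentration, (7) and (8) also hold for $\sqrt n\sup_g|G(g)|$, without the terms in $\delta$. No truncation is needed in that case. For these three standard inequalities, see Boucheron, Lugosi and Massart (2013).

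### 8.2 Localization

For $\zeta>0$, put $\Theta_n=\{\theta:K(\theta)\le n^\zeta\rho\}$.

**Lemma 8.** *For every $\zeta>0$, outside an event of negligible probability, $|\xi_n(\theta)|$ and $|G_\theta|$ are at most $\sqrt nK(\theta)/4$ for all $\theta\notin\Theta_n$.*

**Proof.** Split the complement of $\Theta_n$ into shells $\{u\rho<K\le2u\rho\}$, with $u=2^jn^\zeta$ and $j\ge0$. Since $K\le EW$, only $O(\ln n)$ shells are nonempty.

On a shell, Condition 1(b) lets us take $\tau^2=C\sigma^2u^\kappa$ and $\delta=T$. Apply (7) and (8) with $y=n^{\zeta/2}$. By (6), both $\sqrt n\,\sigma$ and $\sigma^{-p}$ are at most $n^\alpha$. So, except with probability $e^{-y}$, the supremum of $\sqrt n\,|\bar\xi_n|$ over the shell is at most
$$n^{\alpha+o(1)}\big(u^{1/2}+u^{1/2}n^{\zeta/4}+n^{\zeta/2}\big)\le n^{\alpha+o(1)}u^{3/4}.$$
For large $n$ this is below $un^\alpha/8$, which is less than $nK/8$ on the shell. By Markov's inequality, $\sqrt n\sup|\xi_n-\bar\xi_n|\le1$ except with negligible probability. This proves the claim for $\xi_n$. The same computation applies to $G$. ∎

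### 8.3 Comparison of Finite Maxima

The next lemma uses Lindeberg's method with a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2016). We include the proof because we need separate control of the variance and the range.

**Lemma 9.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^m$, whose coordinates are bounded by $\delta$ and have variance at most $\tau^2$. Let $Y_1',\dots,Y_n'$ be i.i.d. centered Gaussian vectors with the same covariance, and put $H=\ln m$. Then for every $b\in\mathbb R^m$,*
$$\Big|E\max_j\Big(\sum_iY_{ij}-b_j\Big)-E\max_j\Big(\sum_iY'_{ij}-b_j\Big)\Big|\le C\big((n\tau^2\delta H^2)^{1/3}+\delta H\big).$$

**Proof.** We may assume that $m\ge2$ and $\tau\le\delta$. For $0<\beta\le1/\delta$, let $\Phi(x)=\beta^{-1}\ln\sum_je^{\beta x_j}$. Then $0\le\Phi(x)-\max_jx_j\le H/\beta$.

Let $w_j\propto e^{\beta x_j}$ be probability weights. The third derivative of $t\mapsto\Phi(x+ty)$ is $\beta^2$ times the third central moment of $y_j$ under the weights proportional to $w_je^{\beta ty_j}$. Applying Jensen's inequality to the normalizing constant, its absolute value for $t\in[0,1]$ is at most
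$$8\beta^2\sum_{j,l}w_jw_l\,|y_j|^3e^{\beta(|y_j|+|y_l|)}.$$
For fixed $x$, this has expectation at most $C\beta^2\delta\tau^2$ when $y=Y_i$. When $y=Y_i'$, the Cauchy–Schwarz inequality gives the bound $C\beta^2\tau^3\le C\beta^2\delta\tau^2$.

Replace the $Y_i$ by the $Y_i'$ one at a time, conditioning on the other summands. The Taylor terms of order at most two have equal expectations. The total error is therefore at most $2H/\beta+Cn\beta^2\delta\tau^2$. Take $\beta=\min\{1/\delta,(H/(n\delta\tau^2))^{1/3}\}$. ∎

### 8.4 Proof of Lemma 7

Let $s\ge\sqrt n/4$. On the event of Lemma 8, the expressions maximized in $\varphi_n(s)$ and $\varphi(s)$ are nonpositive outside $\Theta_n$, and they vanish at $\theta^*$. Off that event we use Cauchy–Schwarz, with $E\sup\xi_n^2\le4nEW^2$ and $E\sup G_\theta^2<\infty$. So restricting both suprema to $\Theta_n$ causes a negligible error, uniformly in $s$. The same is true of replacing $\xi_n$ by $\bar\xi_n$.

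On $\Theta_n$ we have $\|f_\theta\|^2\le C\sigma^2n^\zeta$. By (6) and the Gaussian form of (7), $\sqrt n\,\varphi(\sqrt n/4)\le n^{\alpha+\zeta/2+o(1)}$. Since $\zeta$ can be arbitrarily small, this proves the first claim.

If $\kappa<1$, put $\gamma=0$. Otherwise take $\gamma$ from Condition 1(c), decreased if necessary so that $\gamma\le\frac12$. Define
$$\omega=(1-\alpha)(\gamma+1-\kappa)>0,\qquad\zeta=\frac\omega{12},\qquad\delta=2T(n^\zeta\rho)^\gamma.$$
On $\Theta_n$ we have $|\bar f_\theta|\le\delta/2$. By (6),
$$\delta\sigma^{-p}\le n^{\alpha-\omega+\zeta+o(1)}.\tag{9}$$

*Discretization.* Partition $\Theta_n$ into $m$ cells with centers $\theta_j$, such that $\|f_\theta-f_{\theta_j}\|\le\sigma n^{-\zeta}$ on cell $j$. By Condition 1(a), this can be done with
$$H=\ln m\le\sigma^{-p}n^{2\zeta+o(1)}.$$
Let $K_j$ be the infimum of $K$ over cell $j$. Then $\sup_{\Theta_n}(\bar\xi_n-sK)$ and $\max_j(\bar\xi_n(\theta_j)-sK_j)$ differ by at most the largest increment $|\bar\xi_n(\theta)-\bar\xi_n(\theta_j)|$ within a cell. By (6), (7) and (9), $\sqrt n$ times the expected difference is at most
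$$n^{\alpha+o(1)}\big(n^{-\zeta(1-p/2)}+n^{3\zeta-\omega}\big).$$
The same bound holds for $G$. At the centers we may also replace $G(f_{\theta_j})$ by $G(\bar f_{\theta_j})$. This costs at most $\sqrt{2\ln(2m)}\,\|W\mathbf 1\{W>T\}\|$, which is negligible.

*Comparison.* Apply Lemma 9 to the centered values $\bar f_{\theta_j}(Z_i)$, with $b_j=\sqrt n\,sK_j$ and $\tau^2=C\sigma^2n^\zeta$. By (6) and (9),
$$n\tau^2H\le n^{2\alpha+3\zeta+o(1)},\qquad\delta H\le n^{\alpha-\omega+3\zeta+o(1)}.$$
The resulting error is at most $n^{\alpha+2\zeta-\omega/3+o(1)}=n^{\alpha-2\zeta+o(1)}$.

All these bounds are uniform in $s$. The second claim follows for any $\varepsilon<\zeta(1-p/2)$. ∎

## 9 Proofs of the Other Results

### 9.1 Proof of Theorem 2

*Charts.* The map $\theta\mapsto f_\theta$ is analytic with values in $L^2(P)$, so $K(\theta)$ and $\|f_\theta\|^2$ are analytic. We use uniformization and resolution of singularities (Bierstone and Milman, 1988), in the following form. The set $\Theta$ is a finite union of images of cubes $[0,1]^m$, under maps $u\mapsto\theta(u)$ that are analytic on a neighborhood of the cube. On each such neighborhood, each of the two functions is either identically zero, or a monomial times a nonvanishing analytic function.

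Discard the charts where $\|f_\theta\|\equiv0$, since they contribute the value $0$. In any other chart, $\|f_{\theta(u)}\|^2$ is $u^{2b}$ times a positive function. The Taylor coefficients of $f_{\theta(u)}$ at monomials not divisible by $u^b$ must then vanish. So $f_{\theta(u)}=u^bh(u)$, with $h$ analytic, $L^2(P)$-valued and nowhere zero. Either $K\equiv0$ in the chart, or $K$ is $u^a$ times a positive function.

*The exponent.* Let $\kappa$ be the largest number in $[0,1]$ for which Condition 1(b) holds. It is $0$ if $K\equiv0$ in some remaining chart. Otherwise it is the largest $\kappa\le1$ with $2b\ge\kappa a$, coordinatewise, in all charts. In both cases it is rational.

By Cauchy's estimates, $f_\theta(z)$ is $CW(z)$-Lipschitz in $\theta$. Hence Condition 1(a) holds with $p=0$. If $\kappa=1$, then outside a single null set, $f_\theta$ vanishes for all $\theta$ with $K(\theta)=0$. The Łojasiewicz inequality gives
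$$|f_\theta|\le CW\operatorname{dist}(\theta,\{K=0\})\le CWK(\theta)^\gamma$$
for some $\gamma>0$. So Theorem 1 applies, with $\alpha=(1-\kappa)/(2-\kappa)$.

*The limit.* In each chart, $g(u)=f_{\theta(u)}/K(\theta(u))^{\kappa/2}$ extends to the whole cube. It is a product of nonnegative powers of the coordinates and an analytic $L^2(P)$-valued function. Expanding the latter in local power series shows that $A(u)=G(g(u))$ has Hölder continuous paths, and that its Hölder norm has all moments. Let $\Xi$ be one plus the largest such norm over the charts. Put
$$\psi(x)=\max\Big\{0,\ \sup_{y\ge0}\big(y^{\kappa/2}x-y\big)\Big\},\qquad c=E\max_{u:\,K(\theta(u))=0}\psi(A(u)).\tag{10}$$
The last maximum runs over all charts, and is $0$ if the set is empty. The function $\psi$ is a positive multiple of $x_+^{2/(2-\kappa)}$.

Writing $K(\theta(u))=t^{\alpha-1}y$, we have
$$t^{-\alpha}\big(\sqrt t\,G_{\theta(u)}-tK(\theta(u))\big)=y^{\kappa/2}A(u)-y.\tag{11}$$
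Only values $y\le\Xi^2$ can make this positive, or attain a positive value of $\psi(A(u))$. Suppose first that $\Xi\le t^{1/8}$. Then such values have $K\le t^{-1/4}$. For large $t$ and some $\eta>0$, the monomial form of $K$ gives two facts.

- A point with $K\le t^{-1/4}$ lies within $Ct^{-\eta}$ of a zero of $K$ in its chart.
- Unless $K\equiv0$ in the chart, every value in $[0,t^{-1/4}]$ is taken by $K$ within $Ct^{-\eta}$ of any given zero $u_0$. To see this, follow the path $u_j(s)=\max\{u_{0j},s\}$, on which $u(s)^a\ge s^{|a|}$.

The first fact bounds the supremum of (11) from above, and the second bounds it from below. (When $\kappa=0$, the lower bound is obtained by taking $u=u_0$.) Together with the value $0$ at $\theta^*$, they show that the supremum differs from the maximum in (10) by at most $C\Xi^2t^{-\varepsilon}$, for some $\varepsilon>0$. If instead $\Xi>t^{1/8}$, both quantities lie between $0$ and $C\Xi^2\le C\Xi^3t^{-1/8}$.

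Taking expectations and decreasing $\varepsilon$ gives $D(t)=ct^\alpha+O(t^{\alpha-\varepsilon})$. The stated expansions follow from (4) and (2).

*Positivity.* Let $\kappa<1$. Then some chart has $K\equiv0$, or has a coordinate $j$ with $a_j>0$ and $2b_j=\kappa a_j$. In the first case take any interior point $u_0$. In the second take $u_{0j}=0$ and all other coordinates positive. Then $K(\theta(u_0))=0$ and $g(u_0)\ne0$, while $Eg(u_0)=-K^{1-\kappa/2}=0$. So $A(u_0)$ has positive variance, and $c>0$.

*All exponents occur.* Let $P$ be standard normal on $\mathbb R^2$. Let $M_\theta$, $\theta\in[0,1]$, be normal with identity covariance and mean $\sqrt{1+2\theta^a}\,(\cos\theta^b,\sin\theta^b)$, for integers $a\ge2b>0$. Then $K=\theta^a$ and $\|f_\theta\|^2\asymp\theta^{2b}$, so $\kappa=2b/a$. The means $(\cos\theta,\sin\theta)$ give $\kappa=0$. ∎

### 9.2 Proof of Theorem 3

The excess code length is $V_n=\sum_{t<n}K(\hat\theta_t)$ plus a martingale. By Condition 1(b), the conditional variances of this martingale sum to at most $CV_n$. By the martingale strong law it is almost surely $o(V_n)+O(1)$.

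If $\Lambda$ is bounded, then $EV_n=O(1)$ by Theorem 1, and we are done. Otherwise $\Lambda\to\infty$, and $d=o(\Lambda)$ makes $\Lambda$ slowly varying. We show that $V_n/\Lambda(n)\to1$.

For fixed $\lambda\ge\frac14$, put
$$S_t(\lambda)=\sup_\theta\big(\sqrt t\,\xi_t(\theta)-\lambda tK(\theta)\big)\ge0,\qquad\Psi_n(\lambda)=\sum_{t=1}^n\frac{S_t(\lambda)}t.$$
By Lemma 7, $ES_t(\lambda)=D(\lambda^2t)/\lambda+O(t^{-\varepsilon})$. Hence $E\Psi_n(\lambda)\sim\Lambda(n)/\lambda$.

*Variance.* Let $\lambda\ge\frac12$. Let $\theta_t$ be the first element of the countable subset that attains $S_t(\lambda)$ to within $1/t$. It is a symmetric function of $Z_1,\dots,Z_t$. Replacing $Z_i$ by an independent copy $Z_i'$ decreases $\Psi_n(\lambda)$ by at most $\sum_{t=i}^na_{ti}/t$, where
$$a_{ti}=|f_{\theta_t}(Z_i)|+|f_{\theta_t}(Z_i')|+1/t.$$
By symmetry, $w_t=Ea_{ti}^2$ does not depend on $i\le t$. By Cauchy–Schwarz,
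$$\Big(\sum_{t=i}^n\frac{a_{ti}}t\Big)^2\le\frac3{\sqrt i}\sum_{t=i}^n\frac{a_{ti}^2}{\sqrt t}.$$
The Efron–Stein inequality therefore gives $\operatorname{var}\Psi_n(\lambda)\le6\sum_{t\le n}w_t$.

Take $\zeta$ and $\delta$ as in Section 8.4, at sample size $t$. By Lemma 8, $\theta_t\in\Theta_t$ except with negligible probability. On $\Theta_t$, the functions $\bar f_\theta^2$ are bounded by $\delta^2$ and have norm at most $C\delta t^{(\zeta-1)/2}$. So by (7), their centered sums have expected supremum at most $t^{o(1)}(\delta t^{\zeta/2}+\delta^2)=O(t^{-\varepsilon})$. Using symmetry again,
$$Ef_{\theta_t}(Z_1)^2=E\,\frac1t\sum_{i\le t}f_{\theta_t}(Z_i)^2\le E\|f_{\theta_t}\|^2+O(t^{-1-\varepsilon}).$$
Thus $w_t\le CEK(\theta_t)+O(t^{-1-\varepsilon})$. Also $(\lambda-\frac14)tK(\theta_t)\le S_t(\frac14)+1/t$. It follows that $\operatorname{var}\Psi_n(\lambda)=O(\Lambda(n))$.

*Conclusion.* Choose $n_j$ with $\Lambda(n_j)\sim j^2$, which is possible since $d(n)/n\to0$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\Psi_n(\lambda)/\Lambda(n)\to1/\lambda$ almost surely along $n_j$. Monotonicity in $n$ extends this to all $n$.

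Evaluating $S_t(\lambda)$ at $\hat\theta_t$, dividing by $t$ and summing gives
$$\Psi_n(\lambda)-\Psi_n(1)+2\ge(1-\lambda)\sum_{t=1}^nK(\hat\theta_t).$$
Hence $\limsup V_n/\Lambda(n)\le1/\lambda$ for rational $\lambda\in[\frac12,1)$, and $\liminf V_n/\Lambda(n)\ge1/\lambda$ for rational $\lambda>1$. Let $\lambda\to1$. ∎

### 9.3 Proof of Proposition 4

Here $f_m=ym(x)-m(x)^2/2$ and $K(m)=\|m\|^2/2$. The functions $m$ are bounded and 1-Lipschitz, so $\|m\|_\infty^3\le C\|m\|^2$. Hence Condition 1 holds with $W=C(1+|y|)$, $\kappa=1$ and $\gamma=\frac13$. We have $p=0$ in (i) and (ii), and $p=1$ in (iii).

We can write $G_m=\sqrt v\int m\,dB-\frac12G(m^2)$, with $B$ a Brownian motion. The proof of Lemma 8 applies to the first term as well, so only $m\in\Theta_n$ matter. There $\|m^2\|\le C(n^\zeta\rho)^{5/6}$. For small $\zeta$, Dudley's bound shows that the second term contributes $O(n^{\alpha-\varepsilon})$ to $D(n)$, for some $\varepsilon>0$. Thus
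$$d(n)=vD_0(n/v)+O(n^{\alpha-\varepsilon}),\qquad D_0(t)=E\sup_m\Big(\sqrt t\int m\,dB-\frac t2\|m\|^2\Big).$$
It remains to evaluate $D_0$, since the redundancies then follow from (2).

For a fixed shape $e$, put $N_e=\int e\,dB/\|e\|$ and $b_e=\sqrt t\,\|e\|$. The supremum over $m=ae$, $|a|\le1$, lies between
$$\tfrac12\min\{|N_e|,b_e\}^2\qquad\text{and}\qquad\min\{\tfrac12N_e^2,\ b_e|N_e|\}.$$
We also use the following bound. If the normalized shapes have covering numbers at most $Mx^{-2}$ at all scales $x\le1$, then $E\sup_e\frac12N_e^2\le(1+o(1))\ln M$ as $M\to\infty$. This follows from a union bound on a net of mesh $1/\ln M$, Dudley's bound for the increments, and Gaussian concentration.

*(i)* The normalized hinges are Lipschitz in $\ln u$. For $u\ge1/t$ we may therefore take $M=O(\ln t)$. For $u<1/t$ we have $b_e|N_e|\le t^{-1/2}\sup|B|$. So $D_0(t)\le(1+o(1))\ln\ln t$.

Conversely, hinges at $u<u'$ have correlation at most $\frac32\sqrt{u/u'}$. The points $u=(\ln t)^{-j}\ge t^{-1/4}$ give $(\ln t)^{1-o(1)}$ variables whose correlations tend to zero, each with $b_e\ge t^{1/8}/2$. Slepian's inequality gives the matching lower bound.

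*(ii)* At each dyadic scale $h$, the normalized tents have covering numbers $O(h^{-1}x^{-2})$. For $h\ge h_0=t^{-1/3}/\ln t$ we may therefore take $M=O(1/h_0)$. For $h<h_0$, write $\int e\,dB=\int_0^h(B(u+s)-B(u-s))\,ds$. The modulus of continuity of $B$ gives
$$E\sup_{h<h_0}b_e|N_e|=O\big(\sqrt t\,h_0^{3/2}\sqrt{\ln t}\big)=o(1).$$

Conversely, disjoint tents with $h=t^{-1/3}\ln t$ give $t^{1/3-o(1)}$ independent variables $N_e$, with $b_e\asymp(\ln t)^{3/2}$. So $D_0(t)\sim\frac13\ln t$.

These disjoint tents also prove the claim used in Section 6. Given the $X_i$, their normalized empirical scores are independent $N(0,v)$ variables. With probability tending to one, all the sums $\sum_ie(X_i)^2$ are of order $\ln^3n$. The best of these tents thus gains $(\frac v3-o(1))\ln n$.

*(iii)* Drop the constraint $|m|\le1$. Each $m$ is a constant plus a mean-zero function bounded by $\frac12$. The two parts are optimized separately, and the best constant is $B(1)/\sqrt t$. So dropping the constraint changes $D_0$ by $o(1)$.

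By Brownian scaling, the unconstrained value is $F(t^{1/3})$, where $F(L)$ is the expected supremum of $\int_0^Lm\,dB-\frac12\int_0^Lm^2$ over 1-Lipschitz $m$. The function $F$ is subadditive and locally bounded, so $F(L)/L$ converges. Disjoint tents of unit width show that the limit is positive. ∎

### 9.4 Proofs of the Corollaries

**Corollary 5.** For $l<j$, compactness bounds the KL divergence from $P$ to $\mathcal M_l$ away from zero. By the martingale strong law, the code for $\mathcal M_l$ exceeds $-\ln P(Z^n)$ by a linear amount.

For $l\ge j$ we have $Ee^{f_\theta}=1$, so
$$K(\theta)=E\big(e^{f_\theta}-1-f_\theta\big)\asymp\|f_\theta\|^2.$$
Thus $\kappa=1$, and by Condition 1(c), $K/\|f_\theta\|^2\to\frac12$ as $K\to0$. Since $\psi(x)=x_+^2/4$, formula (10) becomes
$$c_l=\tfrac12E\max_{g\in\mathcal T(\mathcal M_l)}G(g)_+^2.$$
By Theorems 2 and 3, the excess code length of $\mathcal M_l$ is $(c_l+o(1))\ln n$ almost surely.

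The sets $\mathcal T(\mathcal M_l)$ are nested compact sets of centered unit vectors. For $l>j$, choose $g\in\mathcal T(\mathcal M_l)\setminus\mathcal T(\mathcal M_j)$. Its inner products with elements $g'$ of $\mathcal T(\mathcal M_j)$ are bounded away from $1$. Write $G(g')$ as $\langle g,g'\rangle G(g)$ plus a bounded process independent of $G(g)$. With positive probability, $G(g)$ is so large that it exceeds $0$ and all the $G(g')$. Hence $c_l>c_j$. ∎

**Corollary 6.** Let bars denote averages over the prior. By Theorem 1,
$$\bar\Lambda(n)-2\bar d(n)\ge(a+o(1))n^\alpha.$$
Expected regret is redundancy plus $d$, so $\Gamma_n\ge(a+o(1))n^\alpha+\bar d(n)$. Put $b=\limsup\bar d(n)/n^\alpha$, which we may assume to be finite. Then $\bar\Lambda(n)\le(b/\alpha+o(1))n^\alpha$.

Let $0<\alpha'<\alpha$. There are infinitely many $n$ with $\bar d(n)\ge\alpha'\bar\Lambda(n)$, since otherwise $\bar\Lambda(n)=O(n^{\alpha'})$, contradicting the display. Along these $n$, the display gives $a\le(1-2\alpha')b/\alpha$. Letting $\alpha'\uparrow\alpha$, we obtain
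$$a+b\ge a\,\frac{1-\alpha}{1-2\alpha}=\frac{2a}{2-p}.\qquad∎$$

## 10 Conclusion and Future Work

Under Condition 1, the cost of coding with the ML estimator is determined by how much the model overfits at each sample size. The $\frac k2\ln n$ formula and its correction by a variance ratio are the cases in which this amount converges. In other cases the cost can be of order $\ln n\ln\ln n$, $\ln^2n$ or a power of $n$.

Our results assume independent data and an envelope with all moments. They therefore do not contain the part of the theorem of Grünwald and de Rooij that concerns unbounded parameter sets under finitely many moments. When $\alpha=\frac12$, Theorem 2 gives the leading term of the regret, but only an upper bound on the redundancy. Dependent data, and a replacement for (2) when Condition 1(c) fails, remain to be studied.
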